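\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Two Short Proofs for Multiwinner Voting with Candidate Qualities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boehmer, Dong, Kreisel, and Utke (2026) study approval-based multiwinner voting in which every candidate has a quality in $(0,1]$. We give simpler proofs of their two central theorems, both at full strength. The first states that finding a committee satisfying value-EJR is NP-hard, even if the only qualities are $1$ and one other number given in unary. We reduce directly from \textsc{Clique}: if the graph has a clique of the required size, a single count of seats shows that the vertices in any value-EJR committee form one. The second states that reciprocal proportionality can be achieved while keeping $\frac34$ of the maximum total quality. We obtain this bound by summing one inequality over the selected candidates. The only external fact that either proof uses is the NP-hardness of \textsc{Clique}.
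\end{abstract}

\section{Introduction}

When a panel, a shortlist, or a set of public projects is chosen from approval ballots, it is common to ask that every large and like-minded group of voters be represented in proportion to its size. Often, the candidates have also been assessed independently of the vote, and some are better than others. \citet{BDKU26} model this by attaching a \emph{quality} to each candidate. They adapt the axioms of justified representation to this model and establish two central results.

\begin{description}
\item[Hardness.] The axiom \emph{value-EJR} measures a group's claim in total quality instead of seats. It can always be satisfied, but finding a committee that satisfies it is NP-hard. This settled open questions on extended justified representation (EJR) with additive utilities and unit costs.

\item[Quality guarantee.] Under the \emph{reciprocal} axioms, claiming a candidate of quality $h$ takes $1/h$ times as many voters as usual. Reciprocal EJR, reciprocal value-EJR, and reciprocal threshold-PJR+ can each be satisfied by a committee that has at least $\frac34$ of the maximum total quality, and this constant is optimal.
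\end{description}

In this paper, we show that each result follows from one elementary inequality.

\subsection{Our Contributions}

In Section~\ref{sec:hardness}, we prove the hardness theorem. The original proof \citep[Appendix~A]{BDKU26} starts from \textsc{Balanced Biclique}, whose hardness rests on a further reduction from \textsc{Clique}. In four claims, it finds enough voters of the right kind who have lost their private candidate, bounds the intersection of their ballots, and extracts a biclique from that intersection. We start from \textsc{Clique} itself and let the candidates be the vertices and edges of a multigraph. There is then no need to select voters or intersect ballots, because the clique is just the set of elected vertices. One count of seats, inequality~\eqref{eq:seats}, shows both that this set is small and that it spans almost all elected edges.

In Section~\ref{sec:quality}, we prove the quality guarantee. The original proof \citep[Appendix~G]{BDKU26} passes to a smaller instance in which the candidates bought by the voters are disjoint from an optimal committee. It then combines an averaging argument with the inequality between the arithmetic and harmonic means, and minimizes over the number of bought candidates. We replace these steps by the inequality $\theta-h\le \theta^2/(4h)$, applied to each bought candidate, where $\theta$ is the best quality left out of the committee. This gives the factor $1-\theta/4\ge\frac34$. To make the full result self-contained, we also include the known tight example and, in Appendix~\ref{app:rules}, the standard arguments that the rules satisfy their axioms.

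\subsection{Related Work}

The model, the quality-aware axioms and rules, and both theorems are due to \citet{BDKU26}. We are not aware of other proofs of either theorem.

EJR was introduced by \citet{ABCEFW17} and extended to additive utilities by \citet{PPS21}. \citet{BRT26} show that finding a committee with the stronger property of fully justified representation is strongly NP-hard. For EJR, they give a reduction from a promise version of \textsc{Balanced Biclique} and leave the hardness of that problem open. \citet{NT26} and \citet{Sko26} pursue a complementary direction and develop efficiently verifiable axioms for additive utilities.

The ingredients of our construction come from earlier work. Having as many seats as voters, with one private candidate per voter, appears in both \citet{BRT26} and \citet{BDKU26}. From the latter we also take the duplication of the shared candidates, the padding of the electorate, and the value of the second quality. Linking each vertex to the edges \emph{not} incident to it is the classical device for reducing \textsc{Clique} to \textsc{Balanced Biclique} \citep{Joh87}. Our contribution is to merge these ingredients into one construction, for which a single short argument does the work of both reductions.

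The reciprocal rules adapt the Method of Equal Shares \citep{PS20,PPS21}, the greedy cohesive rule \citep{PPS21}, and the expanding approvals rule \citep{AL20}. Our proof of their quality guarantee uses two textbook tools: bounding a sum of $k$ numbers by means of a threshold, and the inequality between the arithmetic and geometric means of two numbers.

\section{Model}\label{sec:model}

We use the model of \citet{BDKU26}. An \emph{instance} consists of a set $V$ of $n$ voters, a set $C$ of candidates, an approval set $A_i\subseteq C$ for each $i\in V$, a target size $k\in\{1,\dots,|C|\}$, and a quality $h_c\in(0,1]$ for each $c\in C$. A \emph{committee} is a set of exactly $k$ candidates. We write $V[c]$ for the set of voters who approve $c$. For $X\subseteq C$, let $h(X)\coloneqq\sum_{c\in X}h_c$ and $X^{\ge\tau}\coloneqq\{c\in X\mid h_c\ge\tau\}$. The \emph{utility} of voter $i$ for $X$ is $h(A_i\cap X)$. For a nonempty group $S\subseteq V$, let $C_{\cap S}\coloneqq\bigcap_{i\in S}A_i$ and $C_{\cup S}\coloneqq\bigcup_{i\in S}A_i$.

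\paragraph{Value-EJR.}
A group may claim the total quality of any commonly approved set that fits into its share of the seats.

\begin{definition}
A nonempty group $S\subseteq V$ can \emph{claim} a set $T\subseteq C_{\cap S}$ if $|T|\le|S|\frac kn$. A committee $W$ satisfies \emph{value-EJR} if, whenever $S$ can claim $T$, some $i\in S$ has $h(A_i\cap W)\ge h(T)$.
\end{definition}

\citet{BDKU26} state this requirement for the best set $T$ of each size, which is equivalent.

\paragraph{Reciprocal Proportionality.}
The \emph{price} of a candidate $c$ is $\pi_c\coloneqq 1/h_c$, and $\pi(X)\coloneqq\sum_{c\in X}\pi_c$. A nonempty group $S$ can \emph{reciprocally afford} a nonempty set $T\subseteq C_{\cap S}$ if $\pi(T)\le|S|\frac kn$.

\begin{definition}
A committee $W$ satisfies
\begin{itemize}
\item \emph{reciprocal EJR} if, whenever $S$ can reciprocally afford $T$, some $i\in S$ has $|A_i\cap W|\ge|T|$;
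\item \emph{reciprocal value-EJR} if, whenever $S$ can reciprocally afford $T$, some $i\in S$ has $h(A_i\cap W)\ge h(T)$;
\item \emph{reciprocal threshold-PJR+} if $|S|\frac kn<\pi_d+\pi(C_{\cup S}\cap W^{\ge h_d})$ for all $d\in C\setminus W$ and all nonempty $S\subseteq V[d]$.
\end{itemize}
\end{definition}

Each of the three implies \emph{reciprocal JR}, which asks that $C_{\cup S}\cap W\ne\emptyset$ whenever $S$ can reciprocally afford some candidate.

\section{Hardness of Value-EJR}\label{sec:hardness}

In this section, we build an election in which every vertex of a graph is a voter who can claim a seat for itself. If there is a large clique, the vertices outside it can claim slightly more by pooling their seats and electing the edges of the clique. We show that this is the only way in which any vertex can give up its seat.

\begin{theorem}[\citealp{BDKU26}]\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a value-EJR committee in every instance. This remains true for instances whose only qualities are $1$ and one other number, encoded in unary.
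\end{theorem}

\begin{proof}
We reduce from \textsc{Clique}, which is NP-hard \citep{Kar72}: given a simple graph $G=(U,E)$ and an integer $t$ with $2\le t\le|U|$, decide whether $G$ has a $t$-clique, that is, $t$ pairwise adjacent vertices.

\medskip\noindent\textbf{Construction.}
Let
\[
B\coloneqq t|U|+1,\qquad \ell\coloneqq B\binom t2,\qquad \beta\coloneqq\frac{2}{2\ell-1},
\]
so that $(\ell-1)\beta<1<\ell\beta$. Replace each edge of $G$ by $B$ parallel edges, and add isolated vertices until there are $\ell+t$ vertices, which is possible as $\ell>|U|$. The voters are the vertices $V$ of this multigraph. The candidates are its vertices, of quality $1$, and its edges, of quality $\beta$. Every vertex approves itself and all edges not incident to it. Finally, $k\coloneqq n=\ell+t$. As $\ell=O(|U|^4)$, the instance can be written down in polynomial time with $\beta$ in unary.

Let $W$ be a value-EJR committee and let $K\coloneqq W\cap V$. It suffices to show that $G$ has a $t$-clique if and only if $K\ne V$.

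\medskip\noindent``$\Longrightarrow$''
The $\ell$ vertices outside a $t$-clique can claim the $\ell$ edges inside it, so one of them has utility at least $\ell\beta>1$. If $K=V$, then $W=V$ and every voter has utility exactly $1$. Hence $K\neq V$.

\medskip\noindent``$\Longleftarrow$''
Every vertex $v\notin K$ can claim itself, and so must approve at least $\ell$ edges in $W$. The other at most $t$ members of $W$ include all of $K$ and all edges in $W$ incident to $v$. Writing $\deg_W(v)$ for the number of the latter, we get
\begin{equation}\label{eq:seats}
|K|+\deg_W(v)\le t\qquad\text{for all }v\in V\setminus K.
\end{equation}
As $K\ne V$, this gives $|K|\le t$, so $W$ contains at least $\ell=B\binom t2$ edges. All edges have their endpoints in $U$, so by~\eqref{eq:seats} at most $t|U|<B$ edges in $W$ have an endpoint outside $K$. Thus more than $B\bigl(\binom t2-1\bigr)$ of them lie inside $K$, and $K$ spans at least $\binom t2$ edges of $G$. Since $|K|\le t$, the set $K$ is a $t$-clique.
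\end{proof}

Multiplying the qualities by $2\ell-1$ gives additive integer utilities in $\{0,2,2\ell-1\}$, all below $2n$. We therefore also recover the consequence drawn by \citet{BDKU26} that finding an EJR outcome for additive utilities is strongly NP-hard, even with unit costs.

\section{Reciprocal Proportionality and Quality Maximization}\label{sec:quality}

We now turn to the quality guarantee. We first prove the bound, which does not involve the ballots, and then apply it to the reciprocal axioms. Throughout, $W^\star$ is a committee of maximum total quality.

\subsection{Quality-Greedy Completions}

A set $X\subseteq C$ is \emph{reciprocally affordable} if $\pi(X)\le k$. Since all prices are at least $1$, such a set has at most $k$ members. A \emph{quality-greedy completion} of $X$ is a committee obtained by filling the other $k-|X|$ seats with candidates of highest quality in $C\setminus X$, with ties broken arbitrarily.

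\begin{theorem}[\citealp{BDKU26}]\label{thm:quality}
Every quality-greedy completion $W$ of a reciprocally affordable set $X$ satisfies $h(W)\ge\frac34h(W^\star)$.
\end{theorem}

\begin{proof}
If $W=C$, there is nothing to show. Otherwise, let $\theta\le1$ be the highest quality outside $W$, and raise every quality in $W$ to at least $\theta$:
\[
M\coloneqq\sum_{c\in W}\max(h_c,\theta).
\]
Then $M\ge k\theta$. Also $M\ge h(W^\star)$, because $W^\star$ arises from $W$ by exchanging some members for candidates of quality at most $\theta$. As the completion is greedy, only members of $X$ are raised. By $(\theta-2h_c)^2\ge0$, we have $\theta-h_c\le\theta^2/(4h_c)$, and so
\[
M-h(W)\ \le\ \sum_{c\in X}\frac{\theta^2}{4h_c}\ \le\ \frac{k\theta^2}{4}\ \le\ \frac\theta4\,M.
\]
Hence $h(W)\ge(1-\frac\theta4)M\ge\frac34h(W^\star)$.
\end{proof}

\subsection{Price of Representation}

The three reciprocal rules of \citet{BDKU26} share one format. Each voter $i$ starts with a budget $b_i=\frac kn$. Candidates are bought at their price by voters who approve them, and no budget becomes negative. The rule returns a quality-greedy completion of the set $X$ of bought candidates. Call a candidate $c\notin X$ \emph{available} if currently $\sum_{i\in V[c]}b_i\ge\pi_c$. The rules differ in what they buy.

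\begin{description}
\item[Reciprocal MES.] While some candidate is available, choose $c\notin X$ and $\rho$ with $\sum_{i\in V[c]}\min(b_i,\rho)=\pi_c$ such that $\rho$ is smallest. Buy $c$, charging $\min(b_i,\rho)$ to each $i\in V[c]$.

\item[Reciprocal value-GCR.] Call $(S,T)$ a \emph{violation} if $S$ can reciprocally afford $T$ and $h(A_i\cap X)<h(T)$ for all $i\in S$. While there is a violation, take one with largest $h(T)$ and buy $T\setminus X$, splitting the price equally within $S$. Then buy available candidates until none is left.

\item[Reciprocal EAR.] Go through the qualities $\tau$ of the instance in decreasing order. For each $\tau$, buy available candidates of quality at least $\tau$ until none is left.
\end{description}

Choices and payments that are not specified are arbitrary. The next statement follows from standard budget arguments, which we give in Appendix~\ref{app:rules}.

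\begin{proposition}[\citealp{PPS21,BDKU26}]\label{prop:rules}
Reciprocal MES, value-GCR, and EAR are well defined and satisfy reciprocal EJR, reciprocal value-EJR, and reciprocal threshold-PJR+, respectively.
\end{proposition}

The \emph{quality-price} of an axiom is the supremum, over all instances in which every candidate has a supporter, of $h(W^\star)/h(W)$, where $W$ has the highest total quality among the committees satisfying the axiom.

\begin{corollary}[\citealp{BDKU26}]
Each of the three rules returns a committee of total quality at least $\frac34h(W^\star)$. Reciprocal EJR, reciprocal value-EJR, reciprocal threshold-PJR+, and reciprocal JR each have quality-price exactly $\frac43$.
\end{corollary}

\begin{proof}
The budgets sum to $k$, so the bought set is reciprocally affordable. Theorem~\ref{thm:quality} gives the first statement, and Proposition~\ref{prop:rules} then bounds the quality-prices by $\frac43$.

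For the lower bound, we use the example of \citet{BDKU26}. Let $k=2$ and $n\ge3$. One voter approves two candidates of quality $1$. The other $n-1$ voters approve only a third candidate, of quality $\frac{n}{2(n-1)}$, which they can reciprocally afford. Every reciprocal JR committee contains this candidate, so its total quality is $1+\frac n{2(n-1)}$. This tends to $\frac32$ as $n$ grows, while $h(W^\star)=2$.
\end{proof}

The completion only requires sorting the candidates, so the guarantee adds essentially nothing to the running time of a rule. Reciprocal MES and reciprocal EAR (charging the voters in a fixed order, say) run in polynomial time, whereas reciprocal value-GCR searches through exponentially many pairs $(S,T)$.

\section{Conclusion}

We gave short proofs of the NP-hardness of finding a value-EJR committee and of the $\frac34$ quality guarantee for reciprocal proportionality. The proofs also say a little more than the statements. In the first, the elected vertices are themselves the clique. In the second, the fraction of quality lost is at most a quarter of the best unelected quality.

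As in the original reduction, our second quality $\beta$ tends to $0$ as the instance grows. Our argument therefore does not decide whether finding a value-EJR committee remains hard when the qualities come from a fixed finite set.

\appendix

\section{Proportionality of the Reciprocal Rules}\label{app:rules}

The arguments in this appendix follow \citet{PPS21} and \citet{BDKU26}, and we claim no novelty for them. They are not used in the proofs of Theorems~\ref{thm:hard} and~\ref{thm:quality}.

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Let $W$ be the returned committee. Reciprocal MES and EAR only buy available candidates, so they are well defined.

\medskip\noindent\emph{Reciprocal MES.}
Let $X$ be the final bought set. Suppose that $S$ can reciprocally afford $T$, but every voter in $S$ approves fewer than $|T|$ members of $X$. Then $T\not\subseteq X$. Let $d$ be a cheapest member of $T\setminus X$, let $T'\coloneqq\{c\in T\mid\pi_c<\pi_d\}\subseteq X$, and let $s\coloneqq|S|$. Every voter starts with $\frac kn\ge\pi(T)/s\ge\pi_d/s$. Since $d$ is not available at the end, there is a first round after which some $i\in S$ has less than $\pi_d/s$.

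At the start of each round up to and including this one, the voters in $S$ could pay in equal shares for $d$, or for any unbought member of $T'$. In these rounds, $i$ thus pays at most $\pi_c/s$ for each $c\in T'$, and at most $\pi_d/s$ for each of the at most $|T|-1-|T'|$ other members of $A_i\cap X$. In total, $i$ pays at most
\[
\frac{\pi(T')+(|T|-1-|T'|)\,\pi_d}{s}\ \le\ \frac{\pi(T)-\pi_d}{s}\ \le\ \frac kn-\frac{\pi_d}{s}.
\]
So $i$ still has at least $\pi_d/s$, a contradiction.

\medskip\noindent\emph{Reciprocal value-GCR.}
Buying candidates creates no new violations, so the values $h(T)$ of the chosen violations never increase. Once $(S,T)$ has been chosen, every voter in $S$ has utility at least $h(T)$ and hence belongs to no later violation. In the first phase, each voter therefore pays at most once, and at most $\pi(T)/|S|\le\frac kn$. This phase thus respects the budgets and ends after at most $n$ steps with no violation left. Adding further candidates preserves this.

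\medskip\noindent\emph{Reciprocal EAR.}
Let $d\notin W$ and let $S\subseteq V[d]$ be nonempty. When the rule finishes with $\tau=h_d$, the candidate $d$ is not available, so the voters in $S$ together hold less than $\pi_d$. Until then, they have paid only for members of $C_{\cup S}\cap W^{\ge h_d}$. Their initial budget $|S|\frac kn$ is therefore less than $\pi_d+\pi(C_{\cup S}\cap W^{\ge h_d})$.
\end{proof}

\end{document}
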